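# SHAKE THE STEPS: ARBITRARY-ORDER ENDPOINT RECOVERY FROM ONE EULER TRACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately a finished Euler run determines the exact endpoint of its ODE when no further model evaluation is allowed. The answer depends on the arrangement of the step sizes. On a smooth schedule, no post-processing exceeds first order on any open set of velocity fields. Yet two step sizes, however close, can be arranged periodically so that the trace gives any prescribed order $N$ on an open dense set of smooth fields. For fixed $N$, we prove that the shortest such period in dimension $d$ is $d^{N-1}$, up to logarithmic factors. For the worst case over analytic fields of all dimensions, we prove a different law: the best attainable order equals the number of distinct step sizes. All results assume exact arithmetic.

## 1 INTRODUCTION

An Euler sampler spends $a$ neural function evaluations (NFEs) and returns a state with error of order $1/a$. It also leaves a trace of states and velocities. FixUp-FM (Anonymous, 2027) uses this trace to correct the sample afterward. It estimates local defects from adjacent velocities and propagates corrections with a minimum-norm map fitted to three consecutive nodes. Its first correction usually costs nothing, but its fixed-budget error bound remains first order.

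This raises a question about the trace itself: *how many orders of accuracy does one Euler run contain, and how does that number depend on the schedule?*

There is good reason to expect the answer to be one. No choice of real step sizes makes Euler's method second order (George et al., 2021). The velocities are therefore recorded at distance of order $1/a$ from the exact path. Crossing that gap requires derivatives of the field transverse to the trajectory, which values along a curve do not provide.

However, an Euler trace need not follow a single smooth curve. Changing the step size moves the state sideways, along the acceleration. Changing the order of unequal steps moves it along Lie brackets of the acceleration and the velocity. A suitable schedule thus makes Euler's own errors form a finite-difference stencil for the missing derivatives.

We prove three results. **(1) Every order from two step sizes.** A field-independent pattern of period $O_N(d^{N-1}\log^N 2d)$ gives order $N$ for generic smooth fields, with zero additional NFEs. **(2) A nearly matching period barrier.** Order $N$ requires period at least $\binom{d+N-1}{N-1}$, however many step sizes are used. **(3) An exact law for analytic fields.** Without genericity, and uniformly in the dimension, $N$ step sizes give order $N$ and no more.

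## 2 RELATED WORK

**Higher order without extra evaluations.** Multistep methods, UniPC (Zhao et al., 2023), and RX-DPM (Choi et al., 2025) raise the order while using one evaluation per step. They feed improved states back into the model, so their evaluations lie on a more accurate path. Here, as in FixUp-FM, the recorded evaluations belong to an uncorrected Euler run. We know of no earlier guarantee beyond first order for general nonlinear fields from these data alone.

**Variable steps and global error estimation.** Complex step sizes can raise the order of Euler's method (Orendt et al., 2009; George et al., 2021). The real-step barrier of George et al. (2021, Theorem 3.1) concerns the final iterate. We show that it fails for the trace. Classical global error estimators use further integrations, Jacobians, or specially designed schemes (Zadunaisky, 1976; Constantinescu, 2015). Our analytic construction performs Richardson extrapolation without restarting the run.

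**Control and backward error analysis.** We treat the step size as a control input. Generating directions by Lie brackets is classical (Sussmann & Jurdjevic, 1972), as are weighted brackets and their nilpotent models (Rothschild & Stein, 1976). Our patterns play the role of persistently exciting inputs (Willems et al., 2005). We also use modified equations, including their exponential accuracy for analytic fields (Benettin & Giorgilli, 1994; Hairer et al., 2006).

## 3 METHOD: SHAKEN SCHEDULES

Translate the initial latent to the origin and consider $\dot x=f(x,t)$ on $[0,1]$, with $x(0)=0\in\mathbb R^d$. Write $z=(x,t)$, $F=(f,1)$, and $z(t)=(x(t),t)$. On a grid $0=t_0<\dots<t_a=1$ with steps $h_k$, Euler's method produces

$$\bar x_{k+1}=\bar x_k+h_k\bar v_k,\qquad \bar v_k=f(\bar z_k),\qquad \bar z_k=(\bar x_k,t_k).$$

A *readout* is any function of these times, states, and velocities. Its error is its distance from $x(1)$.

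A *pattern* of period $P$ is a list of positive numbers $\alpha_1,\dots,\alpha_P$. Its schedule cycles through the steps $\alpha_1h,\dots,\alpha_Ph$, where $h\asymp1/a$ is chosen so that $a$ steps sum to one.

### 3.1 What unequal steps reveal

FixUp-FM uses the chord residual

$$r_j=\bar v_j-(1-\theta_j)\bar v_{j-1}-\theta_j\bar v_{j+1},\qquad \theta_j=\frac{h_{j-1}}{h_{j-1}+h_j}.$$

Let $J$ be the spatial Jacobian of $f$. Taylor expansion gives, with the right side evaluated at $z(t_j)$,

$$\rho_j:=-\frac{r_j}{h_{j-1}h_j}=\theta_j\,J\ddot x+\tfrac12D^2f[F,F]+O(h).\tag{1}$$

On a smooth schedule, $\theta_j=\frac12+O(h)$, so only the sum $J\ddot x+D^2f[F,F]$ is visible. With alternating steps, $\theta_j$ takes two values and **the Jacobian term separates from the curvature term**. Longer patterns continue this separation.

### 3.2 Spanning patterns

Fix distinct $\alpha,\beta>0$. Let $\mathfrak A_r$ be the real algebra of polynomials in noncommuting symbols $A$ and $B$, of weights 1 and 2, modulo all monomials of weight at least $r$. Set

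$$u_\alpha=e^{\alpha A},\qquad u_\beta=e^{\beta(A+B)},\qquad u_{w_1\cdots w_k}=u_{w_1}\cdots u_{w_k}.$$

A pattern over $\{\alpha,\beta\}$ is *$r$-spanning* if the elements $u_w$ span $\mathfrak A_r$ as $w$ ranges over its proper prefixes, including the empty one. Appendix B.1 constructs such a pattern greedily. Its period is at most $r\varphi^{r+1}$, where $\varphi=(1+\sqrt5)/2$.

### 3.3 Minimum-norm readout

We fit one field to the entire trace, using a Sobolev norm:

$$\hat f=\arg\min\big\{\|g\|_{H^s(\mathbb R^{d+1})}:\ g(\bar z_k)=\bar v_k,\ 0\le k<a\big\}.\tag{2}$$

This is kernel interpolation with an $a\times a$ Gram matrix. The readout is $\hat x(1)$, where $\dot{\hat x}=\hat f(\hat x,t)$ and $\hat x(0)=0$. Integrating $\hat f$ requires no access to $f$.

## 4 NUMERICAL ANALYSIS

### 4.1 Generic order and the shortest period

Let $\mathcal X_d$ be the space of smooth maps $\mathbb R^{d+1}\to\mathbb R^d$ that are bounded together with each derivative, topologized by the $C^R$ norms. A readout has *generic order $N$* if every field in some open dense subset of $\mathcal X_d$ has a neighborhood on which the error is uniformly $O(a^{-N})$.

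**Theorem 1 (Every order from two step sizes).** Let $d\ge1$, $N\ge2$, and let $\alpha,\beta>0$ be distinct. There are an index $s=s(d,N)$ and a pattern over $\{\alpha,\beta\}$, of period

$$P\le C_N\,d^{N-1}\log^N(2d),$$

for which the readout (2) has generic order $N$.

The proof bounds the derivatives of $\hat f-f$ along brackets of the velocity and acceleration. Generically, brackets of weight about $\log_\varphi d$ span all directions. The length of a spanning pattern grows with the same base $\varphi$, which produces the exponent $N-1$ (Appendix B). This exponent is optimal.

**Theorem 2 (Period barrier).** Let $m\ge1$ and fix any pattern of period $P<\binom{d+m}{m}$. For every nonempty open $\mathcal U\subset\mathcal X_d$, there is $c>0$ such that, for all large $a$, every readout has error at least $ca^{-m}$ on some field in $\mathcal U$. The same holds if the grid is warped by a fixed smooth increasing diffeomorphism $\sigma$ of $[0,1]$.

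The proof is in Appendix C. Taking $P=m=1$ covers all smooth schedules $t_k=\sigma(k/a)$. On these schedules, no zero-NFE correction improves the order on any open set of fields. Taking $m=N-1$ gives the following.

**Corollary 1 (Shortest period).** For $N\ge2$, the least period $P(d,N)$ that permits generic order $N$ satisfies

$$\binom{d+N-1}{N-1}\le P(d,N)\le C_N\,d^{N-1}\log^N(2d).$$

### 4.2 Worst-case order for analytic fields

We now drop both genericity and periodicity. Fix $\varrho,M>0$ and put $\mathcal K=\{\|x\|\le M\}\times[0,1]$. Let $\mathcal H_d$ consist of the real fields that extend holomorphically to the complex $\varrho$-neighborhood of $\mathcal K$, with norm at most $M$.

**Theorem 3 (One order per step size).** The following hold with constants independent of $d$.

1. For any distinct $\alpha_1,\dots,\alpha_N>0$, there are schedules with steps in $\{\alpha_1h,\dots,\alpha_Nh\}$ and scalar weights $\lambda_k$ such that
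$$\sup_{f\in\mathcal H_d}\Big\|x(1)-\sum_k\lambda_k\bar x_k\Big\|\le Ca^{-N}.$$
All but $O(\log a)$ of the steps are equal.
2. If $d\ge N$, every readout of a schedule whose distinct step sizes are $\eta_1,\dots,\eta_N$ has worst-case error at least $c\,\eta_1\cdots\eta_N$ on $\mathcal H_d$, where $c=c(N,\varrho,M)>0$.
3. For every $\varepsilon>0$ and all large $a$, some schedule with $\max h_k/\min h_k\le1+\varepsilon$ has a linear readout with worst-case error at most $\exp(-c\log^2a/\log\log a)$.

The proof is in Appendix D. Thus two step sizes give every order generically, but exactly second order in the analytic worst case when $d\ge2$.

## 5 EXAMPLE AND LIMITATIONS

**An explicit second-order readout.** Let $d=1$, suppose $\ddot x\ne0$ on $[0,1]$, and alternate two step sizes. By (1),

$$\hat J_j:=\frac{h_j(\rho_{j+1}-\rho_j)}{(\theta_{j+1}-\theta_j)(\bar v_{j+1}-\bar v_j)}=J(z(t_j))+O(h).$$

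Starting from $\delta_0=0$, put

$$\delta_{j+1}=(1+h_j\hat J_j)\delta_j+\tfrac{h_j}{2}(\bar v_{j+1}-\bar v_j),$$

and put $\delta_{j+1}=\delta_j$ at the three boundary steps where the stencil is unavailable. The true error $x(t_j)-\bar x_j$ satisfies the same recursion up to $O(h^3)$ per interior step and $O(h^2)$ per boundary step. Hence $\bar x_a+\delta_a=x(1)+O(h^2)$, with no new evaluations.

**Limitations.** These results measure the information in a trace, and we report no experiments. The schedule must be chosen before the run. A user who is also free to change the integrator should prefer a multistep method. The constants in Theorem 1 depend on the field, dimension, and pattern, and Theorem 2 shows that periods are necessarily long in high dimension. Theorem 3 uses analytic continuation, with weights bounded only by $\exp(O(\log^2a))$ for fixed $N$. We make no claim about few-step, half-precision sampling. The logarithmic gap in Corollary 1 and the sharpness of Theorem 3(3) remain open.

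## A NOTATION

Vector norms are Euclidean, and $E_\eta(z)=z+\eta F(z)$ is the Euler map. Vector fields act as derivations, so $[X,Y]=DY\,X-DX\,Y$. The symbol $O(h^\infty)$ means $O(h^n)$ for every $n$, locally uniformly in the other variables. Constants never depend on $a$, which we take sufficiently large.

## B PROOF OF THEOREM 1

Let $G=DF\,F$ be the acceleration field, and let $W_j=\operatorname{ad}_F^jG$. Give $F$ weight 1 and $G$ weight 2, so that $W_j$ has weight $j+2$. The $W_j$ and their brackets have zero time component, and we identify them with their spatial parts.

### B.1 Existence of short spanning patterns

The number of monomials of weight $n$ in $A,B$ satisfies the Fibonacci recursion and is at most $\varphi^n$. Hence $\dim\mathfrak A_r\le\varphi^{r+1}$.

The elements $A=\alpha^{-1}\log u_\alpha$ and $B=\beta^{-1}\log u_\beta-A$ are polynomials in $u_\alpha-1$ and $u_\beta-1$. Any product of $r$ such factors vanishes. Therefore $\{u_v:|v|<r\}$ spans $\mathfrak A_r$.

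Start from the empty word. Suppose the prefixes of the current word $w$, including $w$, span a proper subspace. Since $u_w$ is invertible, some $u_wu_v$ with $|v|<r$ lies outside that subspace. Append $v$. After fewer than $\dim\mathfrak A_r$ extensions, the prefixes span. One further letter makes all of them proper, and the total length is at most $r\varphi^{r+1}$.

### B.2 Generic brackets of small weight

**Lemma 1.** There are integers $\nu,\mu$ and iterated brackets $Y_1,\dots,Y_d$ of the $W_j$, with expressions depending only on $d$, that have the following properties. Each $Y_i$ has weight at most $\nu$, and $\varphi^\nu\le Cd\log(2d)$ for an absolute constant $C$. With $\Delta=\det(Y_1,\dots,Y_d)$, the condition

$$\min_{0\le t\le1}\ \sum_{i=0}^{\mu}\Big|\frac{d^i}{dt^i}\Delta(z(t))\Big|>0\tag{B.1}$$

holds on an open dense subset of $\mathcal X_d$.

*Proof.* **Counting brackets.** Consider the free Lie algebra with one generator in each weight $2,3,\dots$. Let $\ell_n$ be its dimension in weight $n$. The Poincaré–Birkhoff–Witt theorem gives

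$$\prod_n(1-\zeta^n)^{-\ell_n}=\Big(1-\sum_{n\ge2}\zeta^n\Big)^{-1}=\frac{1-\zeta}{1-\zeta-\zeta^2}.$$

Taking logarithms yields $\sum_{n\mid m}n\ell_n=\varphi^m+(-\varphi)^{-m}-1$, so $\ell_n\sim\varphi^n/n$. Let $\nu$ be least with $\sum_{n\le\nu}\ell_n\ge d$. Then $\ell_{\nu-1}<d$, which implies $\varphi^\nu\le Cd\log(2d)$.

Factor out all weights above $\nu$ and a suitable subspace of weight $\nu$. This leaves a nilpotent Lie algebra of dimension exactly $d$. Choose iterated brackets of generators whose images form a basis, and let these expressions define the $Y_i$. On the corresponding simply connected group, identified with $\mathbb R^d$, the generators give left-invariant fields $V_0,\dots,V_{\nu-2}$. Their chosen brackets are independent at the origin.

**Realizing the brackets.** We have $W_0=\partial_tf+Jf$ and $W_{j+1}=\partial_tW_j+(D_xW_j)f-JW_j$. Thus $W_j-\partial_t^{j+1}f$ is a polynomial in the derivatives $\partial_x^\gamma\partial_t^if$ with $i\le j$. We can therefore choose $\partial_t^{j+1}f(\cdot,0)$ successively so that $W_j(\cdot,0)=V_j$ near the origin. Brackets among the $W_j$ involve only spatial derivatives, so $\Delta(0)\ne0$ for this field. Consequently, $\Delta$ is a nonzero polynomial in the $\nu$-jet of $f$. Let $\mu\ge1$ be its degree.

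**Density.** Let $\Theta$ be the product of the distinct irreducible factors of this polynomial. The set $\{\Theta=0,\nabla\Theta=0\}$ is a finite union of manifolds of codimension at least two in jet space. The rest of $\{\Theta=0\}$ is a smooth hypersurface. Along a curve of jets that avoids the former and is transverse to the latter, each zero of $\Delta$ has order at most $\mu$.

Fix $f\in\mathcal X_d$. Let $p(y,t)$ be an $\mathbb R^d$-valued polynomial of degree at most $\nu$, multiplied by a fixed compactly supported cutoff equal to one near $\{0\}\times[0,1]$. Define

$$x_p(t)=x(t)+\int_0^tp(0,\tau)\,d\tau,\qquad f_p(x_p(t)+y,t)=f(x(t)+y,t)+p(y,t).$$

Then $f_p$ has solution $x_p$, and $f_p\to f$ in $\mathcal X_d$ as $p\to0$.

The $\nu$-jet of $f_p$ at $(x_p(t),t)$ and its jet in the moving coordinates $(y,t)$ determine each other polynomially. Indeed, either determines the required derivatives of $x_p$ through the ODE. The moving jet is a fixed translate of the jet of $p$. For each $t\in[0,1]$, the map from $p$ to the jet of $f_p$ is therefore a diffeomorphism onto jet space. By the parametric transversality theorem, (B.1) holds for almost every $p$.

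This proves density. Openness follows from continuous dependence of solutions on the field. □

### B.3 Functions that vanish on the trace

Set $r=\nu(N-1)+2$ and use an $r$-spanning pattern. By Appendix B.1 and Lemma 1, its period satisfies the bound in Theorem 1.

**Lemma 2.** Suppose $\|g\|_{C^r}\le1$ and $g(\bar z_k)=0$ for all $k<a$. Let $z_*$ be the first node of a complete period. If $|\Delta(z_*)|\ge\delta$, where $C_0h\le\delta\le1$ and $C_0$ is a sufficiently large constant, then

$$\|D^jg(z_*)\|\le C\,\delta^{-j(j+1)/2}\,h^{r-\nu j},\qquad 0\le j<N.\tag{B.2}$$

*Proof.* First regard $h$ as an indeterminate and work modulo $h^r$. For $\gamma\in\{\alpha,\beta\}$, composition with $E_{\gamma h}$ has the Taylor operator

$$U_\gamma g=\sum_{n<r}\frac{(\gamma h)^n}{n!}D^ng[F,\dots,F].$$

This operator is unipotent and preserves products. Its logarithm is therefore a derivation, that is, a vector field with coefficients polynomial in $h$. Since $F(Fg)=D^2g[F,F]+Gg$,

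$$\log U_\gamma=\gamma hF-\tfrac12\gamma^2h^2G+O(h^3).$$

Define

$$\iota(A)=\alpha^{-1}\log U_\alpha=hF+O(h^2),$$
$$\iota(B)=\beta^{-1}\log U_\beta-\iota(A)=\tfrac{\alpha-\beta}{2}h^2G+O(h^3).$$

Monomials of weight at least $r$ map to zero. Hence $\iota$ is an algebra homomorphism on $\mathfrak A_r$, with $\iota(u_\gamma)=U_\gamma$. We represent each image by a polynomial in $h$ of degree below $r$, and now evaluate it at the actual value of $h$.

For a proper prefix $w=w_1\cdots w_k$, Taylor's theorem in $h$ gives

$$0=g(E_{w_kh}\circ\dots\circ E_{w_1h}(z_*))=(\iota(u_w)g)(z_*)+O(h^r).$$

The prefixes span $\mathfrak A_r$ with coefficients independent of $h$. Therefore

$$(\iota(X)g)(z_*)=O(h^r)\qquad\text{for each fixed }X\in\mathfrak A_r.\tag{B.3}$$

Put $Y_0=F$, and let $m_i\le\nu$ be the weight of $Y_i$. In the bracket expression for $Y_i$, replace $F$ by $A$ and $G$ by $2B/(\alpha-\beta)$. The resulting element has image $h^{m_i}\tilde Y_i$, where $\tilde Y_i=Y_i+O(h)$ is a vector field with bounded derivatives. Applying (B.3) to products of these elements gives

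$$\|\tilde Y_{i_1}\cdots\tilde Y_{i_j}g(z_*)\|\le Ch^{r-\nu j},\qquad j<N.$$

The expression inside the norm equals $D^jg[\tilde Y_{i_1},\dots,\tilde Y_{i_j}]$ plus lower derivatives of $g$ with bounded coefficients. The matrix $(\tilde Y_0,\dots,\tilde Y_d)(z_*)$ is bounded and has determinant $\pm\Delta(z_*)+O(h)$. Its inverse thus has norm at most $C/\delta$. It follows that

$$\|D^jg(z_*)\|\le C\delta^{-j}\Big(h^{r-\nu j}+\max_{i<j}\|D^ig(z_*)\|\Big).$$

Induction from $g(z_*)=0$ proves (B.2). □

### B.4 Endpoint error

Let $R=\max\{r,\mu N^3\}$ and choose an integer $s>R+(d+1)/2$. Suppose $f$ satisfies (B.1). If $\chi$ is a compactly supported cutoff equal to one on a fixed ball containing the trace, then $\chi f$ is feasible in (2). Sobolev embedding gives $\|\hat f\|_{C^R}\le C$. Lemma 2 therefore applies to a constant multiple of $g=\hat f-f$.

Set $\delta=h^{1/N^2}$, and call a time $t$ *good* if $|\Delta(z(t))|\ge2\delta$. Euler's method is first order, so $z(t)$ lies within $O(h)$ of the first node $z_*$ of some complete period. At a good time, $|\Delta(z_*)|\ge\delta$. Taylor expansion about $z_*$ gives

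$$\|g(z(t))\|\le C\sum_{j<N}\delta^{-N^2}h^{r-(\nu-1)j}+Ch^N\le Ch^N,\tag{B.4}$$

because $r-(\nu-1)(N-1)=N+1$.

By (B.1), we can cover $[0,1]$ by finitely many intervals, on each of which some derivative of $\Delta(z(t))$ of order at most $\mu$ is bounded away from zero. The standard sublevel estimate says that $|u^{(i)}|\ge c$ on an interval, with $i\ge1$, implies $|\{|u|\le\delta\}|\le C_i(\delta/c)^{1/i}$. Hence the times that are not good have measure at most $\omega:=C\delta^{1/\mu}$.

Given any $t$, take an interval in $[0,1]$ of length $4R\omega$ containing it. Divide this interval into $2R$ equal parts and pick a good time in every second part. These $R$ times are separated by at least $2\omega$. Lagrange interpolation of $g(z(\cdot))$ and (B.4) give

$$\|g(z(t))\|\le C(h^N+\omega^R)\le Ch^N.$$

Finally, $\hat f$ has a bounded Lipschitz constant. Grönwall's inequality yields

$$\|\hat x(1)-x(1)\|\le C\sup_t\|g(z(t))\|\le Ch^N.$$

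The constants depend on $f$ only through finitely many derivative bounds and the minimum in (B.1). They are therefore locally uniform. □

## C PROOF OF THEOREM 2

We construct two fields in $\mathcal U$ with identical traces and endpoints separated by $ch^m$.

### C.1 The trace lies on $P$ smooth curves

Extend $\sigma$ smoothly beyond $[0,1]$; the unwarped case is $\sigma=\mathrm{id}$. A step is the map

$$S_\eta(z)=z+[\sigma(\sigma^{-1}(t)+\eta)-t]F(z).$$

Put $\Pi_{i,h}=S_{\alpha_ih}\circ\dots\circ S_{\alpha_1h}$ and $s_i=\alpha_1+\dots+\alpha_i$.

The period map has a formal modified equation (Hairer et al., 2006, Section IX.1). Summing it by Borel's lemma gives a field $F_h$, smooth in $(z,h)$, whose flow satisfies $\phi_h^{s_Ph}=\Pi_{P,h}+O(h^\infty)$. Its time component is $\sigma'(\sigma^{-1}(t))$. Its Taylor coefficients in $h$ at $z$ depend only on the germ of $f$ at $z$.

The map $\Pi_{i,h}\circ\phi_h^{-s_ih}$ preserves time and is the identity at $h=0$. Thus

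$$\Pi_{i,h}\circ\phi_h^{-s_ih}(z)=z+(h\,b_i(z,h),0),\qquad 0\le i<P,$$

with smooth $b_i$. Let $\gamma_h(t)=(\xi_h(t),t)$ be the integral curve of $F_h$ through the origin, parametrized by $t$. Summing the errors over $O(1/h)$ periods gives

$$\bar x_k=\xi_h(t_k)+h\,b_{k\bmod P}(\gamma_h(t_k),h)+O(h^\infty).\tag{C.1}$$

The local Euler defects are $\frac12h_k^2\ddot x+O(h^3)$. Averaging them over a period gives $x(t)-\xi_h(t)=he(t)+O(h^2)$, where

$$\dot e=Je+\frac{\sum_i\alpha_i^2}{2s_P}\,\sigma'(\sigma^{-1}(t))\,\ddot x,\qquad e(0)=0.\tag{C.2}$$

### C.2 A polynomial vanishing on these curves

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^d$ of degree at most $m$. Call $z_*$ *regular* if, near $(z_*,0)$, there is a smooth map $(z,h)\mapsto\pi_{z,h}\in\mathcal P\setminus\{0\}$ with

$$\pi_{z,h}(b_i(z,h))=O(h^\infty),\qquad 0\le i<P.\tag{C.3}$$

This property depends only on the germ of $f$ at $z_*$.

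Regular points are dense. On any ball, start with $\mathcal P$ and impose the conditions one at a time. In a smooth frame of the current subspace, the next condition is a smooth row vector. If all its Taylor coefficients in $h$ vanish throughout the ball, keep the subspace. Otherwise, divide it by the largest power of $h$ that divides it on the ball. Pass to a smaller ball, and small $h$, where the quotient is nonzero, and take its kernel. Each condition removes at most one dimension. Since $\dim\mathcal P>P$, a nonzero smooth section remains.

### C.3 Choice of the base field

Start with any $f\in\mathcal U$. We make small changes confined to times in $[0,\frac12]$, which preserve the regular points and the maps $\pi$ at later times.

Adding the function $\dot{\tilde x}(t)-f(\tilde x(t),t)$ to $f$ replaces its solution by a nearby curve $\tilde x$. Choose $\tilde x$ to agree with $x$ near zero and to have nonzero acceleration somewhere in $(0,\frac12)$. For $t\ge\frac12$, let it follow a solution of the original equation through a regular point $z_*$ with time $t_*\in(\frac12,1)$. By density, this change can be arbitrarily small. Rename the new field and solution $f$ and $x$. Equation (C.2) now gives $e\not\equiv0$ on $(0,\frac12)$.

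Next add $L(t)(x-x(t))$, with a spatial cutoff, where the matrix $L$ is supported in $(0,\frac12)$. This preserves the solution. Let $\mathcal R(t,\tau)$ be the propagator of $\dot y=Jy$. The derivative of $e(t_*)$ at $L=0$ is

$$L\longmapsto\int_0^{1/2}\mathcal R(t_*,t)L(t)e(t)\,dt,$$

which maps onto $\mathbb R^d$. Small choices of $L$ thus move $e(t_*)$ through an open set. Since $\pi_{z_*,0}$ is a nonzero polynomial, we may assume $f\in\mathcal U$ and

$$\pi_{z_*,0}(e(t_*))\ne0.\tag{C.4}$$

### C.4 A perturbation that leaves the trace unchanged

Take a unit vector $u$, a nonzero bump $\psi\ge0$ supported close to $t_*$, and a compactly supported spatial cutoff $\chi$ equal to one near the trajectory. Define

$$p_h(x,t)=\psi(t)\chi(x)\,h^m\,\pi_{\gamma_h(t),h}\Big(\frac{x-\xi_h(t)}h\Big)u.$$

Since $\deg\pi\le m$, this family is bounded in every $C^R$. By (C.1) and (C.3), its values at the nodes are $O(h^\infty)$. Cancel those values with disjoint bumps in time of width comparable to $h$. The resulting $\tilde p_h$ vanishes at every node and differs from $p_h$ by $O(h^\infty)$ in every $C^R$.

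For small fixed $\lambda>0$, the fields $f$ and $f+\lambda\tilde p_h$ both lie in $\mathcal U$ and have the same trace. The difference $y$ of their solutions satisfies

$$\dot y=(J+O(\lambda))y+\lambda\tilde p_h(z(t)),\qquad y(0)=0.$$

Consequently,

$$y(1)=\lambda h^m\Big(\int_0^1\psi(t)\,\pi_{z(t),0}(e(t))\,\mathcal R(1,t)u\,dt+O(\lambda+h)\Big).$$

By (C.4), the integral is nonzero if the support of $\psi$ is short enough. Fix such a $\psi$, and then fix $\lambda$ small. For all small $h$, we obtain $\|y(1)\|\ge ch^m$. Any readout errs by at least half this amount on one of the two fields. □

## D PROOF OF THEOREM 3

### D.1 Analytic modified equations

We use the following form of Hairer et al. (2006, Theorems IX.7.5 and IX.7.6), with constants depending only on $\varrho$ and $M$. On the complex $\varrho/2$-neighborhood of $\mathcal K$, the coefficients $F_1=F,F_2,\dots$ of Euler's modified equation satisfy $\|F_i\|\le C(C_1i)^{i-1}$. For small $\eta>0$, the field

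$$\tilde F_\eta=\sum_{1\le i\le1/(eC_1\eta)}\eta^{i-1}F_i$$

has a flow $\phi_\eta$ satisfying $\|E_\eta-\phi_\eta^\eta\|\le Ce^{-c/\eta}$.

The exact solution extends holomorphically to a fixed thin convex neighborhood $\Omega\subset\mathbb C$ of $[0,1]$, symmetric about the real axis, and stays within $\varrho/8$ of $\mathcal K$. By Grönwall's inequality along segments, there is $\delta_0>0$ such that the same holds, with $\varrho/4$, whenever the holomorphic field and the complex initial point are perturbed by at most $\delta_0$. In particular, $\Psi_\eta:=\phi_\eta^1$ is holomorphic and uniformly bounded on the complex ball of radius $\delta_0$.

### D.2 Richardson extrapolation without restarts

Write $\eta_j=\alpha_jh$. In this subsection, constants depend on $\varrho$, $M$, and positive upper and lower bounds for the $\alpha_j$, but not otherwise on $N$.

For a run length $n$, define words

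$$w_0=\varnothing,\qquad v_j=w_{j-1}\,\alpha_j^{\,n},\qquad w_j=v_j^{\,N+1},\qquad 1\le j\le N,$$

where powers denote repetition. Start the schedule with $w_N$ and complete it with the letter $\alpha_1$. The length of $w_N$ is $L\le2n(N+1)^N$, and every $w_j$ is a prefix of it. Assume $NLh$ is sufficiently small, as it will be for our choices below.

**Continuing a run.** Suppose $n$ consecutive steps of size $\eta$ within $w_N$ end at $\bar z$. Their $n+1$ nodes equal $\phi_\eta^{-i\eta}(\bar z)+O(ne^{-c/h})$, for $0\le i\le n$.

Map $\Omega$ conformally onto the unit disk by a map $\kappa$ with $\kappa(0)=0$ and $\kappa'(0)>0$. In this coordinate, interpolate $\tau\mapsto\phi_\eta^\tau(\bar z)$ at the real points $\kappa_i=\kappa(-i\eta)=O(nh)$, and evaluate at $\kappa(1)$. Hermite's remainder formula bounds the error by

$$C\prod_{i=0}^n\frac{\kappa(1)+|\kappa_i|}{1-|\kappa_i|}\le C\vartheta^n,\qquad \vartheta=\frac{1+\kappa(1)}2<1.$$

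The points are separated by at least $ch$, so the absolute interpolation weights sum to at most $(C/h)^n$. A fixed linear combination of nodes therefore gives $\Psi_\eta(\bar z)$ with error at most

$$\epsilon_n=C\vartheta^n+(C/h)^ne^{-c/h}.$$

**Returning to the initial point.** Let $T_j$ be the composition of the Euler maps along $v_j$. Each point $T_j^i(0)$, for $1\le i\le N+1$, is a node that ends a run of $n$ steps of size $\eta_j$. Thus $\Psi_{\eta_j}(T_j^i(0))$ is available with error $\epsilon_n$.

On the complex ball of radius $\delta_0$, we have $\|T_j-\mathrm{id}\|\le CLh$. By Cauchy's estimate, the operation $\Psi\mapsto\Psi-\Psi\circ T_j$ multiplies the supremum norm by at most $CNLh$ if the radius is reduced by $\delta_0/(N+2)$. Applying it $N+1$ times gives

$$\Big\|\sum_{i=0}^{N+1}(-1)^i\binom{N+1}{i}\Psi_{\eta_j}(T_j^i(0))\Big\|\le(CNLh)^{N+1}.$$

Solving for the term $i=0$ recovers $\Psi_{\eta_j}(0)$ linearly from the trace, with error at most $(CNLh)^{N+1}+2^{N+1}\epsilon_n$.

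**Extrapolating in the step size.** Dropping the terms $i>N$ changes $\tilde F_\eta$ by at most

$$C\sum_{i>N}(C_1i\eta)^Ne^{-(i-1-N)}\le(CN\eta)^N.$$

The time-one flow of the truncated field from the origin is bounded and holomorphic for $|\eta|\le c/N$. It equals $z(1)$ at $\eta=0$. By Grönwall's inequality and Cauchy's estimate, $\Psi_\eta(0)$ is therefore within $(CN\eta)^N$ of a polynomial in $\eta$ of degree below $N$ with constant term $z(1)$.

Apply the Lagrange weights that extrapolate from $\alpha_1,\dots,\alpha_N$ to zero, and let $\Lambda$ be their absolute sum. The spatial part of the result is a linear readout with error at most

$$\Lambda\big[(CNh)^N+(CNLh)^{N+1}+2^{N+1}\epsilon_n\big].\tag{D.1}$$

Choose $n=\lceil N\log a/\log(1/\vartheta)\rceil$. For fixed $N$, we have $L=O(\log a)$, and (D.1) is $O(a^{-N})$. This proves part 1.

For part 3, space the $\alpha_j$ equally in $[1,1+\varepsilon]$ and take $N=\lfloor\log a/(4\log\log a)\rfloor$. Then $\Lambda\le(C_\varepsilon N)^N\le a^{1/4}$, $L\le a^{1/4+o(1)}$, and $n=O(\log^2a)$. Hence (D.1) is at most $a^{-N/2}$ for large $a$, as required.

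### D.3 A conserved polynomial for $N$ step sizes

For part 2, take

$$f_0(x,t)=b\,(t,x_1,\dots,x_{N-1},0,\dots,0),$$

with $b>0$ small enough that $\|f_0\|\le M/2$ on the complex domain. Modulo $\zeta^{N+2}$, define

$$X(\zeta)=1+t\zeta+\sum_{i=1}^Nb^{-i}x_i\zeta^{i+1},\qquad \log X=\sum_{i=1}^{N+1}\frac{(-1)^{i-1}}{i}\,p_i(x,t)\,\zeta^i.$$

The $p_i$ are polynomials. An Euler step of size $\eta$ multiplies $X$ by $1+\eta\zeta$, so it increases $p_i$ by $\eta^i$. On the exact solution, $X=e^{t\zeta}$, so $p_1=t$ and $p_i=0$ for $i\ge2$.

Write $\prod_{j=1}^N(\eta-\eta_j)=\sum_{i=0}^Nc_i\eta^i$, and set $Q=\sum_{i=0}^Nc_ip_{i+1}$. A step of size $\eta$ changes $Q$ by $\eta\prod_j(\eta-\eta_j)$. Thus **$Q$ vanishes on the trace however the $N$ step sizes are arranged**. On the exact solution, $Q=c_0t$, where $|c_0|=\eta_1\cdots\eta_N$.

Since every $\eta_j\le1$, the coefficients of $Q$ are bounded independently of the schedule. Let $\mathbf e_N$ be the $N$th coordinate vector. For some $\lambda=\lambda(N,\varrho,M)>0$, the field $f_1=f_0+\lambda Q\,\mathbf e_N$ belongs to $\mathcal H_d$ and has the same trace as $f_0$.

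The two solutions differ only in coordinate $N$. The polynomial $Q$ is affine in $x_N$, with constant slope $b'=(-1)^N(N+1)b^{-N}$. Their difference therefore satisfies $\dot y=\lambda(c_0t+b'y)$ and $y(0)=0$. It follows that

$$|y(1)|\ge\tfrac12\lambda e^{-\lambda|b'|}\,\eta_1\cdots\eta_N.$$

Every readout errs by at least half this amount on $f_0$ or $f_1$. □
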